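# A Complexity Dichotomy for Quadratic Two-Stage Stochastic Optimization with Moment-Based Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage linear-quadratic problems whose recourse cost is measured by a worst-case expectation. The admissible distributions satisfy finitely many expectation constraints on a compact semialgebraic support, and the second stage, in conjugate form, has a bounded nonrandom feasible set. We classify the complexity for every fixed risk measure of this kind. If one finite set of scenarios carries the worst case of all convex costs, the problem is solvable in polynomial time. In every other case it is (weakly) NP-hard, even with linear recourse. For polyhedral risk measures of growing size we introduce an invariant $N$, the stress number. Given an oracle for test scenarios, time $N$ times a polynomial suffices. Under a nonuniform form of the strong exponential time hypothesis, time $N^{1-\varepsilon}$ times a polynomial is impossible on every class in which $N$ is superpolynomial.

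**Keywords** Computational complexity · quadratic programs · risk measures · stochastic optimization

**Mathematics Subject Classification (2020)** 90C15 · 90C17 · 90C60

## 1 Introduction

A decision $x$ in a two-stage model incurs a cost $f_1(x)$ at once and a recourse cost $\psi(x,\tilde z)$ after a random vector $\tilde z\in\mathbb R^Z$ has been observed. If the distribution of $\tilde z$ is only known to lie in a set $\mathcal P$, one is led to the problem

$$\text{(P)}\qquad \min_{x\in X}\ f_1(x)+\mathcal R(\psi(x,\cdot)),\qquad \mathcal R(f):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}f(\tilde z),$$

where $\mathcal R$ is a coherent risk measure. We take $f_1$ convex quadratic and use the conjugate format of Rockafellar and Wets [17],

$$\psi(x,z)=\max_{w\in\mathcal W}\Big\{w'[h(z)-T(z)x]-\tfrac12w'H(z)w\Big\}.\tag{1}$$

Here $X$ and $\mathcal W$ are nonempty bounded polyhedra, $h,T,H$ are affine, and $H(z)\succeq0$ on the support of $\tilde z$. Thus $\psi$ is convex in $x$ and convex in $z$.

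One attraction of (P) is the hope that a well-chosen $\mathcal P$ replaces the enumeration of scenarios by duality. Sun, Liao and Rodrigues [19] pursued this for the ambiguity sets of Wiesemann, Kuhn and Sim [21] and obtained a conic program of polynomial size. Their result needs a "strong dual affine feasibility" assumption. That assumption makes $\psi(x,\cdot)$ a minimum of affine functions, and hence affine when $\mathcal W$ is nonrandom. It leaves open which risk measures make (P) tractable when the recourse really adapts to $\tilde z$.

The known answers concern particular sets. For means on a box [13] and for mean absolute deviations [3], the worst case lies on an explicit finite set. Hardness has been proved for robust models [2,15], for means and covariances [5], and for Wasserstein balls [9,22], with the dimension of $\tilde z$ part of the input. Universal exactness of one method, affine recourse, is characterized in [24]. The closest precursor of our work is the theorem of Pardalos and Vavasis [14] that one negative eigenvalue makes quadratic programming NP-hard. We know of no earlier classification of the risk measures themselves.

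The major result of this paper, Theorem 1, is such a classification. It covers every fixed $\mathcal P$ given by finitely many expectation constraints, with auxiliary variables, on a compact semialgebraic support. Call $\mathcal R$ *finitely supported* if there is a finite set $S$ such that, for all convex $f$, the supremum in $\mathcal R(f)$ can be restricted to distributions on $S$. Unless $\mathrm P=\mathrm{NP}$, problem (P) is solvable in polynomial time **if and only if** $\mathcal R$ is finitely supported. Every tractable risk measure in this format is therefore a scenario model, whether or not its description shows it.

Theorem 2 treats polyhedral risk measures of growing size. Counting scenarios is then no longer the right criterion, since some tractable risk measures need exponentially many (Example 2). We count instead the scenarios on which the monotonicity axiom has to be checked for one cost at a time. If this *stress number* is $N$, then (P) encodes satisfiability in $\lfloor\log_2N\rfloor$ variables, given a short string that depends only on $\mathcal R$. Conversely, time $N$ times a polynomial suffices if an oracle supplies the test scenarios. For moment bounds calibrated to a distribution of full support, a fixed list replaces the oracle.

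## 2 Risk measures, scenarios and structural assumptions

### 2.1 Notation and standard facts

We write $a_+=\max\{a,0\}$. Data are rational and *size* means binary length. To *solve* (P) is to find an $\varepsilon$-optimal decision and the optimal value within $\varepsilon$. Polynomial time means polynomial in the size and in $\log(1/\varepsilon)$. We use the usual size bounds for linear programs [8] and the polynomial solvability of convex quadratic programs [12].

Semialgebraic sets are defined by polynomials with rational coefficients. We need the following facts [1,7].

**(S1)** First-order formulas define semialgebraic sets, effectively. A nonempty semialgebraic set contains an algebraic point. From a semialgebraic family of nonempty sets one can choose points semialgebraically.

**(S2)** An infinite semialgebraic set contains an injective semialgebraic curve. For each $k$, finitely many points divide the domain of a univariate semialgebraic function into intervals on which it is $C^k$ with monotone derivatives up to order $k$. Their number is uniformly bounded in a semialgebraic family.

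**(S3)** A positive semialgebraic function of $\varepsilon>0$ exceeds $\varepsilon^c$ for some integer $c$ and all small $\varepsilon$.

**(S4)** In a fixed semialgebraic family, a point of a nonempty member with rational parameter can be computed to $k$ binary places in time polynomial in $k$ and the size of the parameter.

### 2.2 Assumptions on the set $\mathcal P$

Let $\Omega$ be a compact convex semialgebraic set of points $\omega=(z,u)$, where $u$ is auxiliary. Let $m:\Omega\to\mathbb R^K$ be affine. As in [19,21], $\mathcal P$ consists of the $z$-marginals of

$$\mathcal Q=\{\mathbb Q:\ \mathbb Q(\Omega)=1,\ \mathbb E_{\mathbb Q}\,m(\tilde\omega)=0\},\tag{2}$$

which is assumed nonempty. Linear, second-order and semidefinite constraints on $\Omega$ are all allowed. For convex costs, the convexity of $\Omega$ is no restriction, because passing to the convex hull does not change $\mathcal R$. Polynomial moment constraints on a compact semialgebraic support are thus included.

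Every $\mathbb Q\in\mathcal Q$ is supported on the smallest face of $\Omega$ containing $\{\omega\in\Omega:m(\omega)=0\}$, since its mean lies in that face. Replace $\Omega$ by this face and delete dependent components of $m$. We may then assume that

$$m(\Omega)\ \text{contains a ball of radius }\rho_0>0\text{ about }0.\tag{3}$$

Let $\Xi$ be the projection of $\Omega$ on the $z$-space. Let $\mathcal C$ be the class of bounded lower semicontinuous convex functions on $\Xi$. "Convex cost" always refers to this class.

### 2.3 Duality and maximal acceptable costs

For $\beta\in\mathbb R^K$ define

$$g_\beta(z)=\min\{\beta'm(z,u):(z,u)\in\Omega\}.$$

This function belongs to $\mathcal C$. It is concave and Lipschitz in $\beta$, uniformly in $z$. Call $f\in\mathcal C$ *acceptable* if $\mathcal R(f)\le0$. Call it *maximal* if it is acceptable and no other acceptable function majorizes it. The first lemma is standard moment duality.

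**Lemma 1** *For $f\in\mathcal C$, one has $\mathcal R(f)\le\eta$ if and only if $f\le\eta+g_\beta$ for some $\beta$. Every such $\beta$ satisfies $\|\beta\|\le(\eta-\inf f)/\rho_0$.*

**Proof.** Sufficiency follows by taking expectations. For necessity, let $\Theta(y)$ be the supremum of $\mathbb Ef$ over distributions on $\Omega$ with $\mathbb Em=y$. It is finite and concave on $m(\Omega)$, so by (3) it has a supergradient $\beta$ at $0$. Hence $f(z)\le\Theta(m(\omega))\le\mathcal R(f)+\beta'm(\omega)$ on $\Omega$. For the bound, take $m(\omega)=-\rho_0\beta/\|\beta\|$. □

**Lemma 2** *Every acceptable function is majorized by a maximal one. Every maximal function is of the form $g_\beta$ and has risk zero.*

**Proof.** Let $f$ be acceptable. By Lemma 1, the set $\{\beta:g_\beta\ge f\}$ is nonempty and compact. Choose in it a maximizer of $\int_\Xi g_\beta$, using Lebesgue measure on the affine hull of $\Xi$. If $g_\gamma\ge g_\beta$, the two functions agree on the relative interior of $\Xi$. Being closed and convex, they agree everywhere. By Lemma 1, $g_\beta$ is maximal.

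The same lemma shows that a maximal function equals some $g_\beta$. Its risk is zero, since otherwise a positive constant could be added to it. □

A *corner* of $\phi\in\mathcal C$ is a point $v$ such that $(v,\phi(v))$ is an extreme point of the epigraph. Let $V(\phi)$ be the set of corners. By [16, Theorem 18.5], each $z\in\Xi$ is a convex combination $\sum\lambda_iv_i$ of corners with $\phi(z)=\sum\lambda_i\phi(v_i)$. Consequently,

$$f\in\mathcal C,\quad f\le\phi\ \text{on }V(\phi)\quad\Longrightarrow\quad f\le\phi\ \text{on }\Xi.\tag{4}$$

If $V(g_\beta)$ is finite and $v\in V(g_\beta)$, there are $\alpha\in\mathbb R^Z$ and $\rho>0$ with

$$\sigma(\omega):=\beta'm(\omega)-g_\beta(v)-\alpha'(z-v)\ \ge\ \rho\|z-v\|_\infty\qquad\forall\,\omega=(z,u)\in\Omega.\tag{5}$$

Indeed, let $\alpha$ expose the vertex $(v,g_\beta(v))$ of the polyhedral epigraph. For small $\rho$, apply (4) to $g_\beta(v)+\alpha'(z-v)+\rho\|z-v\|_\infty$.

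### 2.4 The stress number

A set $S\subseteq\Xi$ is a *test set* for $\phi\in\mathcal C$ if every $f\in\mathcal C$ with $f\le\phi$ on $S$ satisfies $\mathcal R(f)\le\mathcal R(\phi)$. The *stress number* $N(\mathcal R)$ is the least integer $N$ such that every $\phi\in\mathcal C$ has a test set of at most $N$ points. It is $\infty$ if there is no such integer.

**Lemma 3** *Every function in $\mathcal C$ has a test set $V(\phi)$ with $\phi$ maximal. Every finite test set for a maximal $\phi$ contains $V(\phi)$. Hence*

$$N(\mathcal R)=\sup\{|V(\phi)|:\ \phi\text{ maximal}\}.$$

**Proof.** Given $f_0\in\mathcal C$, take a maximal $\phi\ge f_0-\mathcal R(f_0)$. If $f\le f_0$ on $V(\phi)$, then $f\le\phi+\mathcal R(f_0)$ by (4), so $\mathcal R(f)\le\mathcal R(f_0)$.

Now let $\phi$ be maximal, $S$ finite and $v\in V(\phi)\setminus S$. The polyhedral function generated by the points $(s,\phi(s))$, $s\in S$, exceeds $\phi$ at $v$, where it may be infinite. So there is an affine $\ell$ with $\ell\le\phi$ on $S$ and $\ell(v)>\phi(v)$. The function $\max\{\phi,\ell\}$ agrees with $\phi$ on $S$ and has positive risk. Thus $S$ is not a test set. □

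**Example 1** Let $q_1,\dots,q_K$ be continuous convex functions on $\Xi$, and let $\mathcal P$ be given by $\mathbb Eq_k(\tilde z)\le b_k$ for all $k$. Bounded variables $u_k\ge q_k(z)$ put this in the form (2). Call $\mathcal R$ *calibrated* if some distribution with support $\Xi$ makes all these inequalities tight.

Then $\phi=\sum_k(q_k-b_k)$ is acceptable. It is maximal, because for acceptable $f\ge\phi$ the relatively open set $\{f>\phi\}$ must have probability zero under that distribution. Splitting a point into corners of $\phi$ preserves every $\mathbb Eq_k$ and does not decrease a convex cost. So $V(\phi)$ is a test set for all functions, and $N(\mathcal R)=|V(\phi)|$.

For a support constraint, with or without an interior mean, $N$ is the number of extreme points of $\Xi$. For calibrated means and mean absolute deviations on a box, $N=3^Z$. In general, a calibrated $\mathcal R$ has finite $N$ exactly when $\Xi$ is a polytope and all $q_k$ are piecewise linear.

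**Example 2** Let $u\in[0,1]^k$ and $z=(z_0,\zeta)$. Here $z_0=\sum_i2^iu_i$, and $\zeta$ ranges over a simplex containing $[0,1]^k$ in its interior. Take $m=u-\zeta$. Then $g_\beta(z)$ is the value of a continuous knapsack problem in $z_0$, minus $\beta'\zeta$. It has at most $(k+1)^2$ corners, which are found by sorting.

Every $g_\beta$ is maximal. To see this, let $\tilde u$ be uniform over optimal knapsack solutions, one for each breakpoint or endpoint. Let $\tilde\zeta$ be independent, supported on the vertices of the simplex, with the same mean. This distribution charges all corners and has $\mathbb Eg_\beta=0$, so (4) gives maximality.

Each of the $2^k$ subset sums occurs as $z_0$ at a corner for some $\beta\in\{-1,1\}^k$. Thus $N\le(k+1)^2$, although a set of scenarios that serves all costs needs at least $2^k$ points.

The two counts in Example 2 are far apart. Nevertheless, they are always finite or infinite together.

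**Lemma 4** *Let $S$ be the union of $V(\phi)$ over all maximal $\phi$. The following are equivalent: (a) $\mathcal R$ is finitely supported; (b) $N(\mathcal R)<\infty$; (c) every maximal function has finitely many corners; (d) $S$ is finite.*

**Proof.** A finite supporting set is a test set for every function, so (a) implies (b). By Lemma 3, (b) implies (c).

Assume (c). The set $S$ is semialgebraic by (S1) and Lemmas 1 and 2. For $v\in S$, choose semialgebraically $\beta,\alpha,\rho$ satisfying (5), together with a point $\omega(v)\in\Omega$ above $v$ at which the corresponding affine function $\sigma_v$ vanishes. If $S$ is infinite, (S2) gives a curve $v_t$ in $S$ such that $\omega(v_t)$ is differentiable and $\dot v_t\ne0$ on an open interval. Fix $t$ in this interval. The function $s\mapsto\sigma_{v_t}(\omega(v_s))$ is differentiable, nonnegative and zero at $s=t$. It is therefore $o(|s-t|)$. But by (5) it is at least $\rho\|v_s-v_t\|_\infty$, a contradiction. This proves (d).

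Assume (d). Then $\Xi$ is a polytope. So every $f\in\mathcal C$ is continuous [16, Theorem 10.2], and its worst case is attained. Let $f$ be strictly convex, and let $\bar f$ be the greatest convex function that agrees with $f$ on $S$. Then $\bar f>f$ off $S$, while $\mathcal R(\bar f)\le\mathcal R(f)$ by Lemma 3. A worst-case distribution for $f$ is therefore supported on $S$. For general $f$, add $\delta\|z\|^2$ and let $\delta\downarrow0$. This proves (a). □

## 3 Encoding of computations into recourse functions

An *LP function* is a function $\theta(z)=\min\{d'y:Ay\ge h(z)\}$, with $h$ affine, given by its rational data. Sums, maxima, nonnegative multiples, affine substitutions and partial minimizations of LP functions are LP functions of polynomial size.

Wherever $\theta$ is finite, it equals $\max\{w'h(z):w\ge0,\ A'w=d\}$. The maximum is attained at a vertex, so $w$ may be restricted to a box of polynomial size. Hence *every LP function finite on $\Xi$ is a recourse function* (1), *with $H=0$ and $T=0$.*

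The next two lemmas are algorithmic forms of constructions of Bogomolov et al. [6]. The folding idea goes back to Ben-Tal and Nemirovski [4].

**Lemma 5** *Let $I_k$ be the piecewise linear interpolant of $t^2$ on the grid $2^{-k}\mathbb Z$. On $[0,1]$ it is an LP function of size polynomial in $k$, and $t^2\le I_k(t)\le t^2+4^{-k}$.*

**Proof.** The bounds are elementary. Put $c_j=2^{-j}$. The function $I_k$ is even and nondecreasing in $|t|$. It satisfies $I_k(t)=2c_jt-c_j^2+I_k(t-c_j)$ for $j\le k$, and it equals $c_kt$ on $[0,c_k]$. Backward induction on $j$ gives

$$I_k(t_0)=\min\Big\{\sum_{j=0}^kc_jt_j-\sum_{j=1}^kc_j^2:\ |t_{j-1}-c_j|\le t_j\le c_j,\ j=1,\dots,k\Big\}.\qquad\square$$

We also use the linearization technique of Sherali and Adams [18]. Consider a nonempty polytope $\{\xi:s_i(\xi)\ge0\ \forall i\}$. A *pseudo-expectation of degree $D$* over it is a linear functional $\mathsf E$ on polynomials of degree at most $D$ such that $\mathsf E1=1$ and $\mathsf E$ is nonnegative on all products of at most $D$ of the $s_i$. For fixed $D$, these functionals form a polyhedron of polynomial size, which contains all evaluations at points of the polytope. By Farkas' lemma, $\mathsf E$ is nonnegative on every product of $D$ affine functions that are nonnegative on the polytope. Products of coordinate bounds then show that the polyhedron is bounded.

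**Lemma 6** *Fix $D$ and let $M=2^r\ge2D$. The polytope*

$$\Pi=\operatorname{conv}\{(i,i^2,\dots,i^{2D}):i=0,\dots,M\}$$

*is the projection of a linear system computable in time polynomial in $r$.*

**Proof.** For $D=1$, $\Pi$ is the polygon given by $0\le\xi_1\le M$ and $M^2I_r(\xi_1/M)\le\xi_2\le M\xi_1$. Lemma 5 lifts it to a small polytope. For general $D$, consider the vectors $\mu$ for which some pseudo-expectation of degree $D$ over that lift satisfies $\mathsf E\,\xi_1^a\xi_2^b=\mu_{a+2b}$ whenever $1\le a+b\le D$.

These vectors include the vertices of $\Pi$. By Gale's evenness condition (see [6]), each facet of $\Pi$ corresponds to a product of $D$ polynomials of the form $(s-i)(s-i-1)$ or $s(M-s)$. Each factor corresponds to an edge of the polygon. Hence $\mu$ satisfies all facet inequalities of $\Pi$. □

A *network* is a list of affine functions $a_0,\dots,a_J$. It computes

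$$y_j=a_j(z,y_1,\dots,y_{j-1})_+\quad(j=1,\dots,J),\qquad f(z)=a_0(z,y).$$

Networks can be written as differences of two small linear programs [10]. We need one of the two terms to be a prescribed function, namely $\|z\|^2$. To achieve this we write the network as a complementarity system and solve that system by a convex quadratic program.

**Lemma 7** *Given a network $f$ and a box, one can compute in polynomial time a rational $\lambda>0$ and an LP function $\theta$ such that, on the box,*

$$\|z\|^2+\lambda\big(f(z)-\tfrac12\big)\le\theta(z)\le\|z\|^2+\lambda f(z).$$

**Proof.** Let the integer $\Lambda\ge1$ bound the norms of the linear parts of the $a_j$. Put $\nu_j=(2\Lambda^2)^{-j}$ and

$$q(z,y)=\|z\|^2+\sum_{j=1}^J2\nu_j\,y_j\big(y_j-a_j(z,y)\big).$$

We claim that, after $j$ terms of the sum, the quadratic part is at least $\nu_j\|(z,y_1,\dots,y_j)\|^2$. With $\xi=(z,y_1,\dots,y_{j-1})$, the $j$th term contributes at least $\nu_jy_j^2-\nu_j\Lambda^2\|\xi\|^2$. Since $\nu_{j-1}-\nu_j\Lambda^2\ge\nu_j$, the claim follows by induction. So $q$ is convex.

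Minimize $q+\lambda a_0$ over $y_j\ge0$, $y_j\ge a_j(z,y)$, with $y$ restricted to a box containing all values computed by the network. Those values give the objective $\|z\|^2+\lambda f(z)$.

For any feasible $y$, put $e=\max_j\big(y_j-a_j(z,y)_+\big)$. Both factors of the $j$th product are at least $y_j-a_j(z,y)_+$, so $q\ge\|z\|^2+\nu_Je^2$. Propagating the errors through the network gives $|a_0(z,y)-f(z)|\le\Gamma e$, where $\Gamma=(1+\Lambda)^J$. With $\lambda=\nu_J/\Gamma^2$, the objective is at least

$$\|z\|^2+\lambda f(z)+\nu_Je^2-\lambda\Gamma e\ \ge\ \|z\|^2+\lambda f(z)-\lambda/4.$$

Finally, Gaussian elimination writes $q$ as an affine function plus a nonnegative rational combination of squares of linear forms. By Lemma 5, we can replace $q$ on the boxes by an LP function lying between $q-\lambda/4$ and $q$. The resulting minimum is $\theta$. □

Two networks will be used. The first extracts digits. Given an integer $Q$, put $t_0=t$ and

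$$d_j=\big(Q(2t_{j-1}-1)+1\big)_+-\big(Q(2t_{j-1}-1)\big)_+,\qquad t_j=2t_{j-1}-d_j.\tag{6}$$

Always $d_j\in[0,1]$. If $t\in[0,1)$ has denominator at most $Q$, the $d_j$ are its binary digits.

The second evaluates a CNF formula $\Phi$ in $r$ variables. Regard each literal $l$ as $d_j$ or $1-d_j$, and put

$$F_\Phi(d)=\Big(1-2\sum_{\text{clauses }C}\ \min_{l\in C}\,(1-l(d))\Big)_+.$$

This equals $1$ at satisfying assignments. If $\Phi$ is unsatisfiable, it vanishes on $[0,1]^r$, because rounding $d$ falsifies a clause whose literals are all at most $1/2$.

Let $M=2^r$, and let $f_\Phi(s)$ be $F_\Phi$ applied to the digits (6) of $s/M$, with $Q=M$. Then

$$f_\Phi\equiv0\ \text{ if }\Phi\text{ is unsatisfiable},\qquad f_\Phi(i)=1\ \text{ for some }i\in\{0,\dots,M-1\}\text{ otherwise}.\tag{7}$$

The model of [19] also lets $\mathcal W$ depend on $z$. That larger model can be settled at once, which is why we keep $\mathcal W$ fixed elsewhere.

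**Proposition 1** *Fix a risk measure as in Section 2.2 for which $\Xi$ has more than one point. If the right-hand sides defining $\mathcal W$ may depend affinely on $z$, then (P) is NP-hard.*

**Proof.** Take an affine $s(z)$ whose range on $\Xi$ contains $[0,M]$. On an interval containing that range, let $\theta,\lambda$ come from Lemma 7 for $f_\Phi$. Lemma 5 gives an LP function $I$ there with $s^2\le I(s)\le s^2+\lambda/4$.

The function $\psi=\max\{\theta,I\}-I$, evaluated at $s(z)$, has the allowed form. If $\Phi$ is unsatisfiable, it vanishes. Otherwise it is nonnegative and at least $\lambda/4$ at some point of $\Xi$. By (3), every point of $\Omega$ has mass at least $\rho_0/(\rho_0+\max_\Omega\|m\|)$ under some two-point distribution in $\mathcal Q$. Solving (P) thus separates the two cases. □

## 4 Classification of problem (P) for a fixed risk measure

In the next two lemmas $\mathcal R$ is not finitely supported. By Lemma 4, some maximal $\phi=g_\beta$ has infinitely many corners. This is a first-order condition on $\beta$, since a semialgebraic set is infinite exactly when one of its coordinate projections contains an interval. We may therefore take $\beta$ algebraic, so that $\phi$ is semialgebraic. Constants in this section depend only on $\mathcal R$ and $\phi$.

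The plan is to assign a tangent plane of $\phi$ to each truth assignment and to raise that plane if the assignment satisfies $\Phi$. The moment constraints may force a distribution that detects the raised plane to put mass at other points, which move with the assignment. The recourse function must follow $\phi$ closely at those points too.

**Lemma 8** *There are an integer $c\ge1$ and a continuous semialgebraic family of affine functions $\ell_t\le\phi$, $t\in[0,1]$, such that the following hold for all small $\varepsilon>0$.*

*(i) If $|s-t|\ge\varepsilon$, then $\ell_s+\ell_t\le2\phi-\varepsilon^c$ on $\Xi$.*

*(ii) There are affine functions $\ell^1_{t,\varepsilon},\dots,\ell^{K+2}_{t,\varepsilon}\le\phi$, semialgebraic in $(t,\varepsilon)$ and with coefficients bounded by $\varepsilon^{-c}$, such that for all $t$,*

$$\mathcal R\big(\max\{\ell_t+\varepsilon,\ \ell^1_{t,\varepsilon},\dots,\ell^{K+2}_{t,\varepsilon}\}\big)\ge\varepsilon^c.$$

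**Proof.** The exposed points of a closed convex set are dense among its extreme points [16, Theorem 18.6]. So infinitely many points $v$ admit an affine minorant of $\phi$ that touches it only at $v$. By (S1) and (S2), we can choose an injective curve $v_t$ of such points with minorants $\ell_t$, both continuous after passing to a subinterval.

The function $2\phi(z)-\ell_s(z)-\ell_t(z)$ is lower semicontinuous and positive on the compact set where $z\in\Xi$ and $|s-t|\ge\varepsilon$. Its minimum is a positive semialgebraic function of $\varepsilon$. Now (S3) gives (i).

For (ii), fix $\varepsilon$ and $t$. By maximality, $\max\{\phi,\ell_t+\varepsilon\}$ has positive expectation under some $\mathbb Q\in\mathcal Q$. By Carathéodory's theorem, $\mathbb Q$ may be taken to have at most $K+2$ atoms. Since $\phi$ is the supremum of its affine minorants, we can choose one minorant for each atom so that the risk in (ii) is positive.

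The same minorants work for nearby $t$. By compactness, there is $\delta\in(0,1]$ such that every $t$ admits minorants with coefficients at most $1/\delta$ and risk at least $\delta$. By Lemma 1, the supremum of these $\delta$ is a semialgebraic function of $\varepsilon$. Apply (S3), enlarging $c$ if necessary, and choose the minorants by (S1). □

Put $\ell^0_{t,\varepsilon}=\ell_t$ and $D=c(c+1)$. The derivative estimate in the next proof is a standard device in Yomdin's theory of smooth parametrizations [23].

**Lemma 9** *Let $\tau=2^{-k}$ be small and $\varepsilon=\tau^{c+1}$. In time polynomial in $k$, one can compute affine functions $p^j_s$, $0\le j\le K+2$, whose coefficients are rational polynomials of degree at most $2D$ in $s$, such that for some $t_0\in[0,1-\tau]$,*

$$|p^j_s(z)-\ell^j_{t_0+\tau s,\,\varepsilon}(z)|\le\varepsilon^c/4\qquad\forall\,j,\ s\in[0,1],\ z\in\Xi.\tag{8}$$

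**Proof.** By (S2), there is an interval of $t$ on which all coefficients of the $\ell^j_{t,\varepsilon}$ have continuous monotone derivatives up to order $2D+1$. Its length is bounded below independently of $\varepsilon$.

If a function is bounded by $B$ and has a monotone derivative on an interval of length $3a$, that derivative is bounded by $2B/a$ on the middle third. Apply this $2D+1$ times. The derivatives of order $2D+1$ are then $O(\varepsilon^{-c})$ on an interval whose length is still bounded below. Taylor expansion on a subinterval of length $\tau$ has error

$$O(\varepsilon^{-c}\tau^{2D+1})=O(\tau\varepsilon^c).$$

So for small $\tau$, real polynomials exist that satisfy (8) with error $\varepsilon^c/8$. Their coefficients, together with $t_0$, form a member of a fixed semialgebraic family with parameter $\tau$. Use (S4) to compute a point of this member to $O(k)$ binary places. □

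**Theorem 1** *Fix a risk measure $\mathcal R$ generated by a nonempty set (2), with $\Omega$ compact, convex and semialgebraic. Consider the problems (P) with recourse (1), where $X$ and $\mathcal W$ are bounded and $\mathcal W$ is nonrandom.*

*(a) If $\mathcal R$ is finitely supported, then (P) is solvable in polynomial time.*

*(b) Otherwise, it is NP-hard to distinguish optimal value at most $0$ from optimal value at least $1$. This holds even for linear recourse with no first-stage decision.*

*Which case applies is decidable from the description of $\Omega$ and $m$.*

**Proof.** The last statement follows from (S1) and Lemma 4(d).

(a) The set $S$ of Lemma 4 is a fixed finite set of algebraic points, and it is a test set for every function. By Lemma 1, (P) is equivalent to

$$\min_{x\in X,\ \beta}\ \ f_1(x)+\max_{v\in S}\,[\psi(x,v)-g_\beta(v)],$$

where $\beta$ may be restricted to a box of polynomial size. The objective is convex, with a Lipschitz constant of polynomial size on this domain.

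It can also be evaluated to any accuracy in polynomial time. For $g_\beta(v)$, use (S4). For $\psi(x,v)$, round $v$, add a small multiple of the identity to keep $H$ positive semidefinite, and solve a convex quadratic program. The error is controlled because $\mathcal W$ is bounded. The ellipsoid method for convex functions given by evaluation oracles [8, Section 4.3] now applies in the affine hull of $X$.

(b) Let $\Phi$ have $r$ variables, with $M=2^r\ge2D$. Apply Lemma 7 to $1-f_\Phi$ on $[0,M]$, obtaining $\theta$ and $\lambda$. On the polytope $\Pi$ of Lemma 6, define the concave function

$$\chi(\mu)=1+\frac2\lambda\big(\mu_2-\theta(\mu_1)\big).$$

Choose $\tau=2^{-k}\le\lambda/(2M^{c+2})$, small enough for Lemmas 8 and 9, with $k$ polynomial in the size of $\Phi$. Take $\varepsilon$, $t_0$ and $p^j_s$ from Lemma 9, and put $t_i=t_0+\tau i/M$.

The expression $p^j_{i/M}(z)$ is a polynomial in $i$. Let $p^j[\mu](z)$ result from replacing each power $i^a$ by $\mu_a$. Define

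$$\psi(z)=\max\Big\{\max_{\mu\in\Pi}\big(p^0[\mu](z)+\varepsilon\chi(\mu)\big),\ \ \max_{1\le j\le K+2}\ \max_{\mu\in\Pi}p^j[\mu](z)\Big\}.$$

By Lemma 6, each maximization over $\mu$ is a linear program of polynomial size with $z$ in the objective. By duality, $\psi$ is a finite LP function, computable in polynomial time.

Suppose that $\Phi$ is satisfiable. By (7), $\theta(i)\le i^2$ for some integer $i$, so $\chi\ge1$ at the corresponding vertex of $\Pi$. By (8),

$$\psi\ge\max\{\ell_{t_i}+\varepsilon,\ \ell^1_{t_i,\varepsilon},\dots,\ell^{K+2}_{t_i,\varepsilon}\}-\varepsilon^c/4.$$

Lemma 8(ii) gives $\mathcal R(\psi)\ge3\varepsilon^c/4$.

Suppose that $\Phi$ is unsatisfiable. Then $\theta(s)\ge s^2+\lambda/2$ on $[0,M]$. Each $\mu\in\Pi$ is the moment vector of a distribution on $\{0,\dots,M\}$. Let $\tilde a,\tilde b$ be independent with this distribution, and let $\pi=\Pr(\tilde a\ne\tilde b)$. Then

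$$\varepsilon\chi(\mu)\le\frac{2\varepsilon}{\lambda}\operatorname{Var}\tilde a\le\frac{\tau^{c+1}M^2\pi}{\lambda}\le\frac\pi2\Big(\frac\tau M\Big)^c.$$

On the other hand, Lemma 8(i), applied with the spacing $\tau/M$, gives

$$\mathbb E\,\ell_{t_{\tilde a}}=\tfrac12\mathbb E\big(\ell_{t_{\tilde a}}+\ell_{t_{\tilde b}}\big)\le\phi-\frac\pi2\Big(\frac\tau M\Big)^c.$$

Since $p^j[\mu]=\mathbb E\,p^j_{\tilde a/M}$, these two inequalities and (8) yield $p^0[\mu]+\varepsilon\chi(\mu)\le\phi+\varepsilon^c/4$. For $j\ge1$, (8) gives $p^j[\mu]\le\phi+\varepsilon^c/4$ directly. Hence $\mathcal R(\psi)\le\varepsilon^c/4$.

The LP function $2\varepsilon^{-c}\psi-\tfrac12$ has the required gap. □

By Example 1, a fixed calibrated risk measure is therefore NP-hard as soon as its support or one of its moment functions is not polyhedral. One scalar random variable with a calibrated variance bound is enough. In general, however, curvature of $\Omega$ is not the criterion. If $\Xi$ is a polytope and the mean is confined to an ellipsoid, then $\mathcal R$ is supported on the vertices of $\Xi$ and case (a) applies.

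## 5 The complexity of problem (P) for polyhedral risk measures

Now let $\Omega$ be a polytope, and let $L$ be the size of its inequalities and of $m$. Polynomials in this section do not depend on $\mathcal R$. The normalization (3) is computed by linear programming, and $\rho_0$ has polynomial size.

Let $\mathcal U$ be the set of projections of the vertices of $\Omega$. Its points have polynomial size, and $V(g_\beta)\subseteq\mathcal U$ for all $\beta$. In particular, $N=N(\mathcal R)$ is finite.

**Lemma 10** *There is a rational $\beta$ of size polynomial in $L$ such that $g_\beta$ is maximal and has $N$ corners.*

**Proof.** Lemma 3 gives a real vector $\beta^*$ with these two properties. For $z\in\mathcal U$, the value $g_\gamma(z)$ is the minimum of $\gamma'm$ over the vertices of the fiber of $\Omega$ above $z$. Such a point $z$ fails to be a corner exactly when

$$z=\sum\lambda_iz_i,\qquad g_\gamma(z)\ge\sum\lambda_ig_\gamma(z_i)$$

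for a convex combination of affinely independent $z_i\in\mathcal U\setminus\{z\}$. Thus the minimizing vertices and the corners are determined by the signs of finitely many linear forms in $\gamma$, each of polynomial size.

Let $\mathcal O$ be the relatively open cone on which these forms have the same signs as at $\beta^*$. It contains a rational point $\beta$ of polynomial size, and $V(g_\beta)=V(g_{\beta^*})$. Moreover, $g_\gamma(z)$ is linear in $\gamma\in\mathcal O$ for each $z\in\mathcal U$.

To prove maximality, let $g_\gamma\ge g_\beta$. Write $\beta^*=(1-t)\beta^++t\beta$ with $\beta^+\in\mathcal O$ and $0<t<1$, and put $\gamma^+=(1-t)\beta^++t\gamma$. By concavity,

$$g_{\gamma^+}\ge g_{\beta^*}+t(g_\gamma-g_\beta)\ge g_{\beta^*}\quad\text{on }\mathcal U.$$

By (4), $g_{\gamma^+}\ge g_{\beta^*}$ everywhere, and equality follows from the maximality of $g_{\beta^*}$. So $g_\gamma=g_\beta$ on $\mathcal U$, and by (4) on $\Xi$. □

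The next lemma cancels the term $\|z\|^2$ of Lemma 7 at all corners at once. It needs no description of $g_\beta$ in the $z$-space, where such a description may be exponentially long.

**Lemma 11** *For $\beta$ as in Lemma 10, one can compute in polynomial time a rational $\kappa>0$ and an LP function $G$, finite on $\Xi$, such that*

$$G(v)=g_\beta(v)-\kappa\|v\|^2\qquad\forall\,v\in V(g_\beta).$$

**Proof.** It suffices to impose (5) at the vertices of $\Omega$. This is a linear system in $(\alpha,\rho)$ whose inequalities have polynomial size. So (5) holds at all corners with a common, computable $\rho>0$ of polynomial size. Let the integer $\Delta\ge1$ bound the diameter of $\Xi$, put $\kappa=\rho/(Z\Delta)$, and define

$$G(\bar z)=\min\{\mathsf E[\beta'm(\omega)-\kappa\|z\|^2]:\ \mathsf Ez=\bar z\},$$

where $\mathsf E$ ranges over the pseudo-expectations of degree two over $\Omega$. This function is finite on $\Xi$, and point evaluations give $G(v)\le g_\beta(v)-\kappa\|v\|^2$.

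For the reverse inequality, let $v$ be a corner and $\mathsf Ez=v$. Put $e_i=z_i-v_i$. The affine functions $\sigma/\rho\pm e_i$ and $\Delta\pm e_i$ are nonnegative on $\Omega$, and

$$(\sigma/\rho+e_i)(\Delta-e_i)+(\sigma/\rho-e_i)(\Delta+e_i)=2(\Delta\sigma/\rho-e_i^2).$$

Apply $\mathsf E$ and sum over $i$. This gives

$$\kappa\big(\mathsf E\|z\|^2-\|v\|^2\big)=\kappa\sum_i\mathsf Ee_i^2\le\mathsf E\sigma=\mathsf E\beta'm-g_\beta(v).\qquad\square$$

A *test oracle* for $\mathcal R$ returns, for rational $\beta$, a test set for $g_\beta$ consisting of at most $N$ points of $\mathcal U$. It exists by Lemma 3 and does not depend on the instance of (P). The hashing step in the next proof follows Valiant and Vazirani [20].

**Theorem 2** *Let $\mathcal R$ be a polyhedral risk measure of size $L$ and stress number $N$, and let $r=\lfloor\log_2N\rfloor$.*

*(a) There is a string of length polynomial in $L$, depending only on $\mathcal R$, with the following property. Given this string, one can transform any CNF formula $\Phi$ in $r$ variables, in polynomial time, into a linear recourse function $\psi(z)$ such that $\mathcal R(\psi)=0$ if $\Phi$ is unsatisfiable and $\mathcal R(\psi)\ge1$ otherwise.*

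*(b) Given a test oracle, any instance of (P) of size $n$ can be solved to accuracy $\varepsilon$ in time $N\cdot\operatorname{poly}(L,n,\log(1/\varepsilon))$.*

**Proof.** (a) Take $\beta$ from Lemma 10. Translate and scale so that the coordinates of $\Xi$ lie in $[0,1)$. The coordinates of corners then have denominators bounded by an integer $Q$ of polynomial size. Two distinct such numbers differ by at least $Q^{-2}$. So polynomially many digits (6) of each coordinate give a network $d(z)$ that maps the corners injectively to bit strings.

Apply a uniformly random affine map over $\mathbb F_2$ from these strings to $\{0,1\}^r$. The number of corners sent to a given point has mean $\bar N=N2^{-r}\ge1$. By pairwise independence its second moment is at most $\bar N^2+\bar N$, so it is positive with probability at least $1/2$. By the union bound, there are $r+1$ affine maps $A_0,\dots,A_r$ whose images of the corners together cover $\{0,1\}^r$. The string consists of $\mathcal R$, $\beta$ and these maps.

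Addition of bits modulo two is $|a-b|$. Hence

$$f(z)=\max_j F_\Phi\big(A_j(d(z))\big)$$

can be implemented as a network of polynomial size. It vanishes at all corners if $\Phi$ is unsatisfiable, and it equals $1$ at some corner otherwise. Take $\theta,\lambda$ from Lemma 7 and $G,\kappa$ from Lemma 11. At each corner $v$,

$$g_\beta(v)+\kappa\lambda\big(f(v)-\tfrac12\big)\le G(v)+\kappa\theta(v)\le g_\beta(v)+\kappa\lambda f(v).$$

Put $\psi=\max\{g_\beta,\ G+\kappa\theta\}$. If $\Phi$ is unsatisfiable, (4) gives $\psi=g_\beta$, which has risk zero. Otherwise $\mathcal R(\psi)>0$ by maximality.

By convexity, $\mathcal R(\psi)$ is the value of a linear program over distributions on the vertices of $\Omega$. That program has $K+1$ equations and entries of polynomial size. A positive value is therefore at least $2^{-\mathrm{poly}}$, and we rescale $\psi$.

(b) By Lemma 1, (P) amounts to minimizing $f_1(x)+\eta$ over the convex set

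$$\mathcal Y=\{(x,\beta,\eta):\ x\in X,\ \psi(x,\cdot)\le\eta+g_\beta\}.$$

Work in the affine hull of $X$, with $\varepsilon\le1$. By Lemma 1 and Lipschitz continuity, the $\varepsilon$-optimal part of $\mathcal Y$ lies in a ball of radius $2^{\mathrm{poly}}$ and contains one of radius $2^{-\mathrm{poly}}\varepsilon$.

Run the ellipsoid method. At a center with $x\notin X$, cut by an inequality of $X$. Otherwise obtain a test set for $g_\beta$, and compute $\psi(x,v)$ and $g_\beta(v)$ at its points. There are two cases.

- Some $v$ has $\psi(x,v)>\eta+g_\beta(v)$. The optimizers $w$ and $u$ of the two problems give the inequality $w'[h(v)-T(v)x]-\frac12w'H(v)w\le\eta+\beta'm(v,u)$. It is linear in $(x,\beta,\eta)$, valid for $\mathcal Y$, and violated at the center.
- No $v$ does. Then $\mathcal R(\psi(x,\cdot))\le\eta$ by the definition of a test set. Record the center and cut by the gradient of $f_1(x)+\eta$.

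After polynomially many steps, the volume bound forces some $\varepsilon$-optimal point of $\mathcal Y$ to have been removed. Only an objective cut can do this. So the best recorded center is $\varepsilon$-optimal. □

We use the following nonuniform, almost-everywhere form of the strong exponential time hypothesis [11].

**(H)** There are no constants $\varepsilon>0$ and $c$ such that, for infinitely many $r$ and all $n$, satisfiability of CNF formulas with $r$ variables and size $n$ is decided by Boolean circuits of size $2^{(1-\varepsilon)r}n^c$.

The circuits below may depend on $\mathcal R$, so preprocessing of the risk measure is free.

**Corollary 1** *Assume (H), and let $\mathfrak R$ be any class of polyhedral risk measures. Consider computing the optimal value of (P) within $1/3$.*

*(a) If $N$ is not bounded on $\mathfrak R$ by a polynomial in $L$, then for no $\varepsilon>0$ can this be done by circuits of size $N^{1-\varepsilon}\operatorname{poly}(L,n)$. In particular, it cannot be done in polynomial time.*

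*(b) If the members of $\mathfrak R$ are calibrated, then circuits of size $N\operatorname{poly}(L,n)$ suffice. Such a class therefore has polynomial-size circuits if and only if $N$ is polynomially bounded.*

**Proof.** For (a), choose members of $\mathfrak R$ with $r\to\infty$ and $\log L=o(r)$. We may assume $\varepsilon<1$. Composing the supposed circuits with Theorem 2(a) gives circuits for satisfiability of size $2^{(1-\varepsilon/2)r}n^{O(1)}$, contrary to (H). For (b), use the fixed test set of Example 1 in Theorem 2(b). □

## 6 Concluding remarks

For a fixed risk measure of the form (2), finite support is the only source of polynomial solvability of the general model (1), unless $\mathrm P=\mathrm{NP}$. For any other such risk measure, an efficiently solvable exact reformulation must restrict the recourse, as [19] does. For polyhedral risk measures of growing size, Example 2 and Theorem 2(b) show how an exponential scenario set can still be handled: each cost may need only a few of the scenarios.

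Three questions remain. First, our reductions use coefficients with polynomially many digits, so they do not exclude methods that are polynomial in $1/\varepsilon$ and in the magnitude of the data. Second, the test oracle is a fixed list in Example 1 and a sorting routine in Example 2, but we have not shown that it is efficient in general. Third, compactness of $\Omega$ is used throughout, and unbounded supports would require an analysis of scenarios at infinity.
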